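# Oracle-Efficient Online Apprenticeship Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Apprenticeship Learning (AL) asks for a policy that performs as well as a demonstrated expert under every cost in a class $\mathcal C$. The standard solution is a min-max game in which at least one player is a no-regret learner. For general classes, such a learner cannot be built efficiently from a supervised learner. We show that AL does not need one.

Our algorithm accesses $\mathcal C$ only through empirical risk minimization (ERM), and the environment only through an RL routine that can match the expert on a single known cost. It adds $O(H\sqrt{K\log|\mathcal C|})$ to the regret of this routine over $K$ episodes of length $H$, plus a term that vanishes with the number of demonstrations. A variant uses the optimal number of demonstrations, up to a factor logarithmic in the size of the state-action space. We prove that exponentially many oracle calls are needed if costs are assembled from trained discriminators, or if the demonstrations are summarized by their feature expectations. Finally, we show that AL with a Boolean cost class reduces to RL in polynomial time if and only if the class is agnostically PAC learnable in polynomial time.

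## 1 Introduction

A Reinforcement Learning (RL) agent minimizes a given cost. When the cost is hard to specify, one can supply demonstrations together with a class of plausible costs. The goal of *Apprenticeship Learning* (Abbeel and Ng, 2004) is to perform as well as the demonstrator under all of them.

Two abilities are evidently involved. The agent must perform well under one given cost, which is an RL problem. It must also find a cost under which it lags behind the expert, which is a supervised learning problem. Adversarial methods such as GAIL (Ho and Ermon, 2016) alternate between the two. *Are these two abilities enough?*

Existing theory asks for more. Online Apprenticeship Learning (OAL; Shani, Zahavy and Mannor, 2022) obtains $\sqrt K$ regret in tabular problems by making both players no-regret learners. Its successors for general function classes assume a no-regret learner for the costs (Xu et al., 2024; Li, Zhou and Zhang, 2026). This assumption is strong. Efficient PAC learning does not imply efficient online learning if one-way functions exist (Blum, 1994). Solving a zero-sum game can take exponential time even with best-response oracles for both players (Hazan and Koren, 2016).

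In this work, we show that the two abilities are enough, because AL is easier than the game used to formulate it. The demonstrations determine the payoffs of the game, but they are also *samples from a solution*. We use them to perturb the supervised problem, and charge each state the amount by which visiting it would raise the perturbed optimum. This cost pays for any instability of the discriminator. The perturbation makes the payment small for the expert, so the RL routine can keep it small as well.

The resulting algorithm is oracle-efficient for every finite cost class and every MDP (Theorems 1 and 2). Both of its departures from the usual scheme are necessary (Theorem 3). A second reduction replaces ERM by an arbitrary training procedure, and characterizes the cost classes for which AL reduces efficiently to RL (Theorem 4).

## 2 Preliminaries

We consider MDPs with horizon $H$, unknown transitions, and arbitrary measurable state and action spaces. A *frame* is the recorded part of a time-step: $x=(h,s_h,a_h)$, or $x=(h,s_h)$ if actions are not recorded. The set of frames is $\mathcal X$, and $\mathbf e_x$ is the point mass at $x$.

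The occupancy measure $d^\pi$ is the law of the frame at a uniformly random time-step under $\pi$. The value of $\pi$ under a cost $c:\mathcal X\to[0,1]$ is $V^{\pi,c}=H\langle c,d^\pi\rangle$. A mixed policy draws one of its components at the start of each episode.

Let $b\ge1$ be such that, for some fixed probability measure $\rho$, every policy the agent may play satisfies $d^\pi\le e^b\rho$. The algorithm does not know $\rho$. It suffices that $b$ is at least one of the following:

- $\log|\mathcal X|$, with $\rho$ uniform;
- $H\log A$ when there are $A$ actions, with $\rho$ the occupancy of the uniform policy;
- $\log|\Pi|$ when policies come from a class $\Pi$, with $\rho$ their average occupancy.

The notation $O(\cdot)$ hides only absolute constants.

### 2.1 Optimization Oracles

The cost class $\mathcal C\subset[0,1]^{\mathcal X}$ is finite, but too large to enumerate. For a confidence level $\delta\in(0,1/2)$, let $D=\log(2|\mathcal C|/\delta)$. An *ERM oracle* takes a weighted sample $L=\sum_iw_i\mathbf e_{x_i}$, with real weights, and returns a maximizer and the value of

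$$M(L)=\max_{c\in\mathcal C}\langle c,L\rangle .$$

For Boolean costs, this is weighted binary classification.

### 2.2 Apprenticeship Learning

We observe $2N$ independent trajectories of an expert with occupancy measure $d^E$, and keep one uniformly random frame of each. The first $N$ frames, $y_1,\dots,y_N$, form the empirical measure $\hat d^E$. The others, $z_1,\dots,z_N$, form the *pool*. The AL objective, normalized by $H$, is

$$\Delta(\pi)=\max_{c\in\mathcal C}\langle c,d^\pi-d^E\rangle. \tag{1}$$

Earlier algorithms minimize (1) in one of two ways.

**Online learning of costs.** The projection algorithm (Abbeel and Ng, 2004) uses the geometry of the Euclidean ball. MWAL (Syed and Schapire, 2007) needs $O(\log|\mathcal C|/\epsilon^2)$ RL calls, but keeps a weight for each cost. OPT-AIL (Xu et al., 2024) and MB-AIL (Li, Zhou and Zhang, 2026) call a no-regret algorithm for $\mathcal C$. Zhou et al. (2026) run mirror descent over a convex class of bounded eluder dimension.

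**Online learning of policies.** A best-response discriminator suffices when the policy player has no regret against costs revealed *after* it acts (Sun et al., 2019; Swamy et al., 2023). Entropy-regularized optimization over all policies (Ziebart et al., 2008) provides such a player. An RL routine that optimizes over a restricted class, or that only matches the expert, does not.

## 3 Oracle-Efficient Online Apprenticeship Learning

Our *policy player* is any algorithm that receives a cost $g^k:\mathcal X\to[0,1]$ *before* episode $k$ and chooses a policy $\pi_k$. The cost is given as a subroutine that can be evaluated at any frame. The policy player may also look at the demonstrations.

**Definition 1 (Regrets).** The AL regret (Shani, Zahavy and Mannor, 2022), and the regret of the policy player against a fixed policy $\pi^*$, are

$$\mathrm{Reg}_{AL}(K)=H\max_{c\in\mathcal C}\sum_{k=1}^K\langle c,d^{\pi_k}-d^E\rangle,\qquad \mathrm{Reg}_\pi(K)=H\sum_{k=1}^K\langle g^k,d^{\pi_k}-d^{\pi^*}\rangle .$$

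The main case is $\pi^*=\pi^E$, for which $\Delta(\pi^*)=0$. More generally, we allow any $\pi^*$ with $d^{\pi^*}\le C\,d^E$, for a given integer $C\ge1$. This includes demonstrators that the agent cannot reproduce, and mixtures of demonstrators that it can outperform.

### 3.1 The Look-Ahead Scheme

Split the pool into consecutive blocks of length $n$. For $i\in[N]$, let $G_i=\sum_j\xi_j\mathbf e_{z_j}$, where $j$ ranges over the indices that precede $i$ in its block, and the $\xi_j$ are independent uniform signs. A *perturbation* $G$ is $G_i$ for a uniformly random $i$.

**Algorithm 1: Look-Ahead OAL.** Divide the $K$ episodes into $T$ equal phases. For $t=1,\dots,T$:

1. Set $L_t=\sum_{j<t}\mathbf e_{x_j}-t\,\hat d^E$.
2. Draw independent perturbations $G^1,\dots,G^J$.
3. *Cost update.* Define
$$\hat g_t(x)=\frac1J\sum_{r=1}^J\Big[M(L_t+G^r+\mathbf e_x)-M(L_t+G^r)\Big].$$
4. *Policy update.* Run the policy player with the cost $\hat g_t$ throughout phase $t$.
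5. Let $x_t$ be a uniformly random frame of a uniformly random episode of the phase.

The function $\hat g_t$ is a Markov cost with values in $[0,1]$. Evaluating it at one frame takes at most $2J$ oracle calls. It need not lie in the convex hull of $\mathcal C$, because the discriminator is refitted for the frame being evaluated.

### 3.2 Convergence

**Theorem 1.** *Let $d^{\pi^*}\le Cd^E$. Run Algorithm 1 with $T\asymp\min\{K,(DN^2/(Cb^2))^{1/3}\}$, $n=CT$ and $J=\lceil T(b+\log(T/\delta))\rceil$. With probability at least $1-\delta$,*

$$\mathrm{Reg}_{AL}(K)\le HK\Delta(\pi^*)+\mathrm{Reg}_\pi(K)+O\left(H\sqrt{CDK}+HK\Big(\frac{C^2Db}{N}\Big)^{1/3}\right).$$

For example, suppose that an RL routine comes within $\epsilon H$ of the expert on any given cost. Then $O(D/\epsilon^2)$ calls to it and $O(Db/\epsilon^3)$ demonstrations yield a mixed policy with $\Delta=O(\epsilon)$. This is the number of RL calls made by MWAL, and the remaining work is polynomial in $\log|\mathcal C|$ instead of $|\mathcal C|$.

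The proof is in Appendix A. Let $F(L)=\mathbb E_GM(L+G)$, and define the *curvature*

$$\kappa_L(x)=F(L+\mathbf e_x)+F(L-\mathbf e_x)-2F(L)\in[0,1].$$

It measures how much one more sample at $x$ can change the discriminator's prediction at $x$. Up to sampling errors, we show that

$$\frac{\mathrm{Reg}_{AL}(K)}{HK}-\Delta(\pi^*)\le\underbrace{\frac{\mathrm{Reg}_\pi(K)}{HK}}_{(i)}+\underbrace{\frac{F(0)}{T}}_{(ii)}+\underbrace{\frac CT\sum_{t=1}^T\langle\kappa_{L_t},d^E\rangle}_{(iii)} .$$

**Term (i).** This is the regret of the policy player on costs that it knows in advance.

**Term (ii).** This is the size of the perturbation, a Rademacher average with $F(0)\le\sqrt{2nD}$.

**Term (iii).** A no-regret cost player would need small curvature at the frames chosen by its opponent. Here curvature is measured only on the *expert's* frames. Adding a randomly signed expert frame to the perturbation raises the expected optimum by half the curvature at that frame. Hence the curvatures telescope along each block, and their sum is bounded by a Rademacher average (Lemma 2).

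The exponent $1/3$ arises because each recorded frame can carry information about the pool. It improves when the look-ahead is restarted often and confined to costs that nearly agree on the demonstrations. For this, we let the oracle maximize $\sum_i\ell_i(c(x_i))$ for arbitrary functions $\ell_i$. For Boolean costs, this is the same oracle as before.

**Theorem 2.** *Let $d^{\pi^*}\le Cd^E$. With this oracle, there is an algorithm that makes $O(K(b+\log(K/\delta)))$ oracle calls per cost evaluation and, with probability at least $1-\delta$, satisfies*

$$\mathrm{Reg}_{AL}(K)\le HK\Delta(\pi^*)+\mathrm{Reg}_\pi(K)+O\left(HK\sqrt{\frac{Cb\,(D+\log K)}{N}}+HN^4\right).$$

Thus $Db/\epsilon^2$ demonstrations, up to logarithmic factors, suffice with polynomially many oracle calls. Even without computational limits, $\Omega(\log|\mathcal C|/\epsilon^2)$ are needed. Indeed, for $H=1$, one state and all Boolean costs, AL is the problem of learning a distribution in total variation.

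### 3.3 Both Ingredients Are Necessary

A *black-box reduction of size $q$* is a randomized algorithm with the following access.

- It receives at most $q$ demonstrations and makes at most $q$ RL calls. It may roll out the returned policies freely, and must output a mixture of them.
- It accesses $\mathcal C$ through the ERM oracle and by evaluating costs that the oracle has returned. It submits at most $q$ frames in total to these operations.
- Each cost passed to the RL routine is a deterministic program with values in $[0,1]$. One evaluation of it submits at most $q$ frames to these operations.

Its computation is otherwise unlimited.

**Theorem 3.** *For every large $q$, there is a random instance with $H=1$, $|\mathcal X|=q^{10}$ and $|\mathcal C|\le q^{12}$, whose RL routine is always $5/q$-optimal in a policy class containing the expert, with the following property. Every black-box reduction of size $q$ outputs a policy with $\Delta=1$, with probability $1-O(1/q)$, in each of two cases:*

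*(a) its costs may evaluate members of $\mathcal C$ returned earlier, but may not call the ERM oracle;*

*(b) it receives no demonstrations, but is told that the expert's value under every cost lies in $[0,q^{-4}]$.*

On the same instance, Algorithm 1 reaches any constant accuracy with $O(\log q)$ RL calls and $O(\log^2q)$ demonstrations. Case (a) includes every cost player that outputs combinations of trained discriminators. Case (b) shows that a few raw demonstrations can be exponentially more useful than nearly exact feature expectations. The proof is in Appendix D.

## 4 Discussion and Related Work

**AL is easier than its game.** In case (b), the reduction knows the payoffs in (1) up to $q^{-4}$ and has optimization oracles for both players, yet it cannot solve the game. All policies in that instance have the same entropy, so entropy regularization within the class does not help. The hidden chain in our construction follows Hazan and Koren (2016). What we add is a class that remains hard when costs can call the oracle. For general games, the ERM-based bounds of Assos et al. (2023) are exponential in the Littlestone dimension. Agarwal, Gonen and Hazan (2019) obtain polynomial bounds by assuming a Lipschitz parametrization and an oracle that accepts perturbations of the parameters.

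**Relation to smoothed online learning.** Perturbed leaders are due to Hannan (1957) and Kalai and Vempala (2005). Predicting with differences of ERM values on a randomly signed sample is the random playout of Rakhlin, Shamir and Sridharan (2012). Block et al. (2022) and Haghtalab et al. (2022) use these ideas when the *opponent's* distributions are dominated by a measure that can be sampled. In our setting, their bounds would need samples from $\rho$ and would grow polynomially in $e^b$. We need samples only from a measure that dominates the *comparator*, and our bounds grow polynomially in $b$.

Goel et al. (2023) exploit a related asymmetry in prediction with abstention. We handle the reuse of demonstrations by a max-information argument in the style of Dwork et al. (2015).

**Removing the RL routine.** The policy player only has to match the expert, which can be much easier than solving the MDP. Suppose that there are $A$ actions, that the expert's rule at each step belongs to a finite class $\Pi$, and that the simulator can be reset to demonstrated states, as in Swamy et al. (2023).

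PSDP (Bagnell et al., 2003) then matches the expert on any given cost up to $\epsilon H$. It uses $H$ cost-sensitive classification calls over $\Pi$ and $\mathrm{poly}(H,A,\log|\Pi|,1/\epsilon)$ fresh demonstrations. By Theorem 1, AL from states alone reduces in this setting to offline supervised learning over $\Pi$ and $\mathcal C$, with no online learner for either class.

**Limitations.** The policy player must accept costs outside $\mathcal C$, as Theorem 3(a) forces. Theorem 3 concerns black-box reductions only. We do not know whether one oracle-efficient algorithm can have both the $\sqrt K$ term of Theorem 1 and the $N^{-1/2}$ term of Theorem 2. We also do not know whether the factor $b$ is necessary.

## 5 Apprenticeship Learning with Arbitrary Discriminators

Deep discriminators are not exact empirical risk minimizers, so we now drop the ERM oracle. In this section $\mathcal X=\{0,1\}^b$.

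Let $\mathcal A$ be *any* randomized procedure, such as stochastic gradient descent on a neural network. It receives $m$ frames from a distribution $\nu$ and $m$ frames from $d^E$, and returns $f:\mathcal X\to[0,1]$. Its advantage is

$$\mathrm{Adv}(\nu)=\mathbb E\langle f,\nu-d^E\rangle .$$

Put $r=m+1$. A *trial* at $\nu$ draws $x_1,\dots,x_r\sim\nu$ and $x'_1,\dots,x'_r\sim d^E$, trains on the first $m$ of each, and outputs $\phi=f(x_r)-f(x'_r)$. Thus $\mathbb E\phi=\mathrm{Adv}(\nu)$.

**Algorithm 2: Expert Replacement.** Set $\nu_0=d^E$. For $t=1,\dots,T$:

1. Store the samples and coins of $J$ independent trials at $\nu_{t-1}$, each with a uniform index $I\in[r]$.
2. Let $\hat g_t(x)$ be the average of $(1+\phi)/2$ over these trials, each rerun with $x_I$ replaced by $x$.
3. Obtain $\pi_t$ from the RL routine with the cost $\hat g_t$, and set $\nu_t=\nu_{t-1}+(d^{\pi_t}-d^E)/T$.

Return the uniform mixture $\bar\pi$ of $\pi_1,\dots,\pi_T$.

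Each $\nu_t$ is a probability measure that can be sampled using rollouts and fresh demonstrations, and $\nu_T=d^{\bar\pi}$. Phasing out the expert recalls SEARN (Daumé, Langford and Marcu, 2009) and SMILe (Ross and Bagnell, 2010), although those methods query the expert. The analysis is a hybrid argument.

**Proposition 1.** *Suppose that $\langle\hat g_t,d^{\pi_t}-d^E\rangle\le\zeta$ for all $t$, and $J\ge(b+\log(2T/\delta))/\zeta^2$. With probability at least $1-\delta$,*

$$\mathrm{Adv}(d^{\bar\pi})\le6r\zeta+2r^2/T .$$

No convexity, stability or optimality of $\mathcal A$ is assumed.

Now consider a family of Boolean cost classes indexed by $b$. An *efficient reduction from AL to RL* runs in time $\mathrm{poly}(b,1/\epsilon)$. It draws demonstrated frames, submits costs as circuits, samples frames of the returned policies, and outputs a mixture of them. For some $\zeta=1/\mathrm{poly}(b,1/\epsilon)$, it must reach $\Delta\le\epsilon$ with probability at least $2/3$, for every MDP, expert and RL routine whose answers satisfy $\langle g,d^\pi-d^E\rangle\le\zeta$.

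**Theorem 4.** *A family of Boolean cost classes admits an efficient reduction from AL to RL if and only if it is agnostically PAC learnable in polynomial time, with improper learners allowed.*

Both results are proved in Appendix E.

## Appendix A: Analysis

We first prove a deterministic regret decomposition. We then bound the curvature for a fixed history. Appendix B extends this bound to the history generated by the algorithm, and collects the other probabilistic estimates into a good event.

### A.1 Regret Decomposition and Curvature

Both lemmas hold for any nonempty subclass $\mathcal B\subseteq\mathcal C$, with $M$, $F$ and $\kappa$ defined by maximizing over $\mathcal B$. Write

$$g_t(x)=F(L_t+\mathbf e_x)-F(L_t),\qquad R_{\mathcal B}=\max_{\text{blocks }B}\ \mathbb E_\xi\max_{c\in\mathcal B}\sum_{j\in B}\xi_jc(z_j).$$

**Lemma 1 (Regret Decomposition).** *For any frames $x_1,\dots,x_T$,*

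$$\max_{c\in\mathcal B}\sum_{t=1}^T\langle c,\mathbf e_{x_t}-\hat d^E\rangle\le R_{\mathcal B}+\sum_{t=1}^T\langle g_t,\mathbf e_{x_t}-d^{\pi^*}\rangle+T\max_{c\in\mathcal C}\langle c,d^{\pi^*}-\hat d^E\rangle+C\sum_{t=1}^T\langle\kappa_{L_t},d^E\rangle .$$

*Proof.* Let $\bar c_t\in\mathrm{conv}(\mathcal B)$ be the expectation over $G$ of a maximizer for $L_t+G$. For every signed measure $L'$,

$$F(L_t+L')\ge F(L_t)+\langle\bar c_t,L'\rangle. \tag{2}$$

Put $L_t^+=\sum_{j\le t}(\mathbf e_{x_j}-\hat d^E)$. Then $L_t^+=L_t+\mathbf e_{x_t}$ and $L_{t-1}^+=L_t+\hat d^E$. By (2) with $L'=\hat d^E$,

$$F(L_t^+)-F(L_{t-1}^+)\le g_t(x_t)-\langle\bar c_t,\hat d^E\rangle. \tag{3}$$

By (2) with $L'=-\mathbf e_x$,

$$g_t(x)=\kappa_{L_t}(x)+F(L_t)-F(L_t-\mathbf e_x)\le\kappa_{L_t}(x)+\bar c_t(x).$$

Since $F$ is convex, $\kappa_{L_t}\ge0$. Using $d^{\pi^*}\le Cd^E$, we get

$$\langle g_t,d^{\pi^*}\rangle-\langle\bar c_t,\hat d^E\rangle\le\max_{c\in\mathcal C}\langle c,d^{\pi^*}-\hat d^E\rangle+C\langle\kappa_{L_t},d^E\rangle. \tag{4}$$

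Combine (3) with (4) and sum over $t$. The signs have mean zero, so Jensen's inequality gives $M(L_T^+)\le F(L_T^+)$ and $F(0)\le R_{\mathcal B}$. ∎

**Lemma 2 (Curvature on the Expert).** *Fix $L$ and $\mathcal B$ independently of the pool. With probability at least $1-e^{-u}$,*

$$\langle\kappa_L,d^E\rangle\le\frac{4R_{\mathcal B}}n+\frac{2u}N .$$

*Proof.* We have $\kappa_L=\frac1N\sum_i\kappa_i$, where

$$\kappa_i(x)=\mathbb E_\xi\big[M(L+G_i+\mathbf e_x)+M(L+G_i-\mathbf e_x)-2M(L+G_i)\big].$$

Convexity gives $\kappa_i\ge0$. Adding $\mathbf e_x$ raises $M$ by at most one and subtracting it does not raise $M$, so $\kappa_i\le1$. Averaging over the sign $\xi_i$ gives

$$\kappa_i(z_i)=2\,\mathbb E_\xi\big[M(L+G_i+\xi_i\mathbf e_{z_i})-M(L+G_i)\big].$$

This telescopes along each block $B$. By subadditivity of $M$,

$$\sum_{i\in B}\kappa_i(z_i)=2\,\mathbb E_\xi\Big[M\Big(L+\sum_{j\in B}\xi_j\mathbf e_{z_j}\Big)-M(L)\Big]\le2R_{\mathcal B}.$$

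The function $\kappa_i$ depends only on $z_1,\dots,z_{i-1}$, so $\kappa_i(z_i)$ has conditional mean $\langle\kappa_i,d^E\rangle$. There are $N/n$ blocks, and Lemma 4 yields $\sum_i\langle\kappa_i,d^E\rangle\le4R_{\mathcal B}N/n+2u$. ∎

### A.2 Proof of Theorem 1

Let $\mathcal E=\mathrm{Reg}_{AL}(K)-HK\Delta(\pi^*)-\mathrm{Reg}_\pi(K)$. Each episode contributes at most $3H$ to $\mathcal E$. We may therefore assume $N\ge C^2Db$ and $K\ge D$.

Let $T_0$ be the minimum in the statement. Then $D\le T_0\le N/C$. Use phases of length $\lceil K/T_0\rceil$, so the number $T$ of complete phases lies in $[T_0/4,T_0]$. The remaining episodes contribute at most $3HK/T$. Truncating the pool to a multiple of $n$ discards at most half of it. These roundings affect only constants.

Condition on the good event of Appendix B. Outside $F^E$ and $F^x$, and since $N\ge T$,

$$\frac{\mathrm{Reg}_{AL}(K)}{HK}\le\frac1T\max_{c\in\mathcal C}\sum_t\langle c,\mathbf e_{x_t}-\hat d^E\rangle+O\big(\sqrt{D/T}\big).$$

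Apply Lemma 1 with $\mathcal B=\mathcal C$, and bound its four terms after dividing by $T$.

- By Lemma 6, $R_{\mathcal C}/T\le\sqrt{2CD/T}$.
- Outside $F^g$ and $F^x$, the second term is at most $\mathrm{Reg}_\pi(K)/(HK)+O(\sqrt{D/T})$.
- Outside $F^E$, the third term is at most $\Delta(\pi^*)+O(\sqrt{D/N})$.
- Outside $F^\kappa$, and since $n=CT$, the fourth term is at most $4R_{\mathcal C}/T+O(C(Tb+D)/N)$.

Since $CD/N\le D/T=O(\sqrt{D/T})$, we conclude that

$$\frac{\mathcal E}{HK}\le O\left(\sqrt{\frac{CD}T}+\frac{CTb}N\right).$$

Substituting $T\asymp T_0$ proves the theorem. ∎

### A.3 Proof of Theorem 2

Let $D'=D+\log K$ and $\epsilon=\sqrt{CbD'/N}$. Since $\mathcal E\le3HK$, we may assume $\epsilon\le1$ and $K\ge N^4$. Put $W=\lceil D'/\epsilon\rceil$, so that $W\le2\epsilon N$.

**The algorithm.** Use one episode per phase, so $T=K$, and a single block, so $n=N$. Choose $J$ as in Theorem 1. Group the episodes into windows of length $W$. A final incomplete window contributes $O(HN)$, and we ignore it.

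Define Boolean features of a cost by

$$f_{i,l}(c)=\mathbf 1\{\lfloor Nc(y_i)\rfloor=l\},\qquad i\in[N],\quad 0\le l\le N .$$

Costs with equal features form a *cell*. At the start of a window, let $\Lambda$ be the sum of $\mathbf e_{x_j}-\hat d^E$ over all earlier episodes. For independent weights $\omega_{i,l}$, uniform on $[0,N^3]$, define the score

$$S_\omega(c)=\langle c,\Lambda\rangle+\sum_{i,l}\omega_{i,l}f_{i,l}(c).$$

Let $\mathcal B(\omega)$ be the cell of a maximizer of $S_\omega$.

Within the window, restart the index $t$ and form $L_t$ from the frames of this window only. Let $g_t^{\mathcal B}$ be the function of Section A.1 for the cell $\mathcal B$, and put $g_t=\mathbb E_\omega\,g_t^{\mathcal B(\omega)}$. The policy player receives the average $\hat g_t$ over $J$ fresh draws of $(\omega,G)$.

One oracle call finds $\mathcal B(\omega)$. One call maximizes over a cell, by placing a large penalty on every wrong level at every $y_i$.

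**Isolation.** We use the argument of Mulmuley, Vazirani and Vazirani (1987). Suppose that some cost outside $\mathcal B(\omega)$ has a score within $2W$ of the maximum. Then, for some feature, the best scores among costs with $f_{i,l}=1$ and with $f_{i,l}=0$ differ by at most $2W$.

Given the other weights, this difference is $\omega_{i,l}$ plus a constant. There are at most $2N^2$ features, so the probability of the event is at most $2N^2\cdot4W/N^3\le16\epsilon$.

Let $\Psi(\Lambda)=\mathbb E_\omega\max_cS_\omega(c)$, and let $L$ be the sum of $\mathbf e_{x_t}-\hat d^E$ over the window. Every cost has $|\langle c,L\rangle|\le W$. Outside the event above, the maximum of $S_\omega(c)+\langle c,L\rangle$ is therefore attained in $\mathcal B(\omega)$. Hence, for every possible $L$,

$$\Psi(\Lambda+L)-\Psi(\Lambda)\le\mathbb E_\omega\max_{c\in\mathcal B(\omega)}\langle c,L\rangle+32\epsilon W. \tag{5}$$

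**Summing over windows.** On the good event, every cell has $R_{\mathcal B}=O(D)=O(\epsilon W)$. In every episode, its curvature satisfies

$$C\langle\kappa_{L_t},d^E\rangle\le O\big(C(Wb+D')/N\big)=O(\epsilon).$$

Apply Lemma 1 to each cell over the window, average over $\omega$, and use (5):

$$\Psi(\Lambda+L)-\Psi(\Lambda)\le\sum_{t=1}^W\langle g_t,\mathbf e_{x_t}-d^{\pi^*}\rangle+W\Delta(\pi^*)+O(\epsilon W).$$

Each cost has exactly $N$ nonzero features, so $\Psi(0)\le N^4$. The weights are nonnegative, so $\Psi(\Lambda)\ge M(\Lambda)$. Sum over the windows. The sampling errors in $F^E$, $F^g$ and $F^x$ are $O(\sqrt{D/N})=O(\epsilon)$, because $K\ge N$. Therefore $\mathcal E\le O(HK\epsilon+HN^4)$. ∎

## Appendix B: Failure Events

Let $\delta'=\delta/6$. Given everything up to the choice of $\hat g_t$, the law of $x_t$ is a mixture of occupancy measures. It is therefore at most $e^b\rho$, and Lemma 5 applies.

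**$F^E$:** some $c\in\mathcal C$ has $|\langle c,\hat d^E-d^E\rangle|>\sqrt{\log(2|\mathcal C|/\delta')/(2N)}$. By Hoeffding's inequality, this has probability at most $\delta'$.

**$F^\kappa$:** the bound of Lemma 2 fails for some $L_t$, with $u$ chosen as follows.

- For Theorem 1, take $u=Tb+\log(T/\delta')$. For fixed $x_1,\dots,x_{t-1}$, the measure $L_t$ is independent of the pool. Lemmas 2 and 5 and a union bound over $t$ give probability at most $Te^{Tb-u}=\delta'$.
- For Theorem 2, take $u=Wb+\log(K|\mathcal C|/\delta')$ and include all cells. The cells depend only on $y_1,\dots,y_N$, and $L_t$ involves fewer than $W$ of the agent's frames. The same argument gives probability at most $\delta'$.

**$F^g$:** in some phase, $g_t(x_t)-\hat g_t(x_t)>\eta$ or $\langle\hat g_t-g_t,d^{\pi^*}\rangle>\eta$, where

$$\eta=\sqrt{\frac{b+\log(T/\delta')}{2J}}=O(1/\sqrt T).$$

Given the past, $\hat g_t$ is an average of $J$ independent $[0,1]$-valued functions with mean $g_t$. At a fixed frame, or integrated against $d^{\pi^*}$, the deviation has probability at most $e^{-b}\delta'/T$. Apply Lemma 5 with $r=1$ to the frame $x_t$. The total probability is at most $2\delta'$.

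**$F^x$:** the inequality

$$\Big|\frac1T\sum_tf_t(x_t)-\frac1K\sum_k\langle f_{t(k)},d^{\pi_k}\rangle\Big|\le O\big(\sqrt{D/T}\big)$$

fails for $f_t=\hat g_t$ or for some constant sequence $f_t=c\in\mathcal C$. Here $t(k)$ is the phase of episode $k$.

The average of $f_{t(k)}$ along episode $k$ has conditional mean $\langle f_{t(k)},d^{\pi_k}\rangle$. Given the episodes of phase $t$, the mean of $f_t(x_t)$ is the average of $f_t$ along them. Two applications of Azuma's inequality and a union bound give probability at most $\delta'$, for a large enough constant.

**$F^R$** (Theorem 2 only): for some $v=|c-c'|$ with $c,c'\in\mathcal C$,

$$\tfrac13\sum_iv(z_i)-\sum_iv(y_i)>\log(|\mathcal C|^2/\delta').$$

The exponential of the left side has expectation at most $\exp\big(N\langle v,d^E\rangle(e^{1/3}+e^{-1}-2)\big)\le1$. Markov's inequality and a union bound give probability at most $\delta'$.

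Two costs in one cell have $\sum_iv(y_i)\le1$. Outside $F^R$, they also have $\sum_iv(z_i)^2\le\sum_iv(z_i)=O(D)$. Lemma 6 then gives $R_{\mathcal B}=O(D)$ for every cell.

A union bound gives the following.

**Lemma 3 (Good Event).** *With probability at least $1-\delta$, none of these events occurs.*

## Appendix C: Useful Lemmas

**Lemma 4.** *Let $Y_i\in[0,1]$ be adapted, with conditional means $m_i$. With probability at least $1-e^{-u}$, we have $\sum_{i\le N}m_i\le2\sum_{i\le N}Y_i+2u$.*

*Proof.* On $[0,1]$, $e^{-y}\le1-y/2$. Hence $\exp\sum_i(m_i/2-Y_i)$ is a supermartingale. Apply Markov's inequality. ∎

**Lemma 5 (Change of Measure).** *Let $Z$ be a random element. Suppose that the law of each $x_i$ given $(Z,x_1,\dots,x_{i-1})$ is at most $e^b\rho$. If $\Pr[(Z,w)\in E]\le p$ for every fixed $w\in\mathcal X^r$, then $\Pr[(Z,x_1,\dots,x_r)\in E]\le e^{rb}p$.*

*Proof.* The joint law is at most $e^{rb}\,\mathrm{Law}(Z)\otimes\rho^{\otimes r}$. ∎

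**Lemma 6 (Massart's finite class lemma).** *If a finite set $U\subset\mathbb R^n$ lies in a Euclidean ball of radius $a$, then $\mathbb E_\xi\max_{v\in U}\langle\xi,v\rangle\le a\sqrt{2\log|U|}$.*

## Appendix D: Proof of Theorem 3

**The instance.** There is one state, and the actions are the $q^{10}$ frames. Choose disjoint sets $Y_1,\dots,Y_{q+1}$ of size $q^4$ uniformly at random, and let $Y_0$ be the rest. The policy class is $\sigma_1,\dots,\sigma_{q+1}$, where $\sigma_j$ is uniform on $Y_j$. The expert is $\sigma_{q+1}$. The costs are

$$c_{t,y}=\mathbf 1_{Y_0\cup\dots\cup Y_t\cup\{y\}},\qquad0\le t\le q,\quad y\in\mathcal X\cup\{\bot\},$$

where $\bot$ adds no frame. Every expert value lies in $[0,q^{-4}]$. The cost $c_{q,\bot}$ shows that every mixture of $\sigma_1,\dots,\sigma_q$ has $\Delta=1$.

The ERM oracle considers only maximizers for which $y$ is a queried frame or $\bot$. It picks the smallest $t$, and then the first $y$ in a fixed order.

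**An ideal run.** Let $S$ be the set of demonstrated frames, which is empty in case (b). Stage $k$ is the part of the run after RL call $k-1$, up to the submission of the $k$-th cost $g_k$. Put

$$U_k=\mathcal X\setminus(Y_1\cup\dots\cup Y_{k-1}\cup S),$$

and call the frames in $U_k\setminus Y_0$ *hidden*.

In stage $k$ of the ideal run, oracle calls and evaluations are answered as if all of $U_k$ belonged to $Y_0$. The ideal cost $\tilde g_k(x)$ is computed in the same way, except that an input $x\in U_k$ is treated as a member of $Y_{q+1}$. The ideal RL routine returns a minimizer of $\langle\tilde g_k,\sigma_j\rangle$ over $j\le k$. The size limits are enforced in the ideal run as well.

The real RL routine returns this ideal answer if it is $5/q$-optimal for $g_k$, and an exact optimum otherwise.

**When the runs agree.** We claim that real and ideal answers agree as long as the reduction submits no hidden frame. We also claim that $g_k(x)=\tilde g_k(x)$ for $x\notin Y_0$, provided that the ideal evaluation submits no hidden frame other than $x$.

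Costs with $t<k$ take the same values on the submitted frames in both runs. It therefore suffices to show that the oracle returns only such costs. Let $t\ge k$.

- On a query with no hidden frame, $c_{t,y}$ agrees with $c_{k-1,y}$.
- A query containing the hidden input $x$ occurs only in case (b). Its other frames lie in $Y_0\cup\dots\cup Y_{k-1}$. On this query, $c_{t,y}$ agrees with $c_{k-1,x}$ or with $c_{k-1,\bot}$.

The tie-breaking rule proves both claims.

**Probability estimates.** Condition on $Y_1,\dots,Y_{k-1}$, the demonstrations, and the coins of the reduction and of its rollouts. These determine the ideal run through stage $k$, including $\tilde g_k$. The sets $Y_k,\dots,Y_q$ and $Y_{q+1}\setminus S$ remain uniformly random disjoint subsets of $U_k$.

For large $q$, a given frame is thus hidden with probability at most $\theta=2q^{-5}$. This also holds given which set contains one other frame. Consider three events.

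1. The reduction submits a hidden frame in some stage. This has probability at most $q^2\theta$.
2. For some $k$ and $j\ge1$, more than a $1/q$ fraction of the inputs $x\in Y_j$ lead $\tilde g_k$ to submit a hidden frame other than $x$. The expected fraction is at most $q\theta$. Markov's inequality and a union bound give probability at most $q(q+1)\cdot q^2\theta=O(1/q)$.
3. For some $j\ge k$, the mean of $\tilde g_k$ on $Y_j\setminus S$ differs from its mean on $U_k$ by more than $1/q$. By Hoeffding's inequality for sampling without replacement, this has probability $O(q^2e^{-q^2})$.

Suppose that none of them occurs. Removing $S$ changes a mean over $Y_{q+1}$ by at most $q^{-3}$. Hence $\langle\tilde g_k,\sigma_k\rangle\le\langle\tilde g_k,\sigma_j\rangle+3/q$ for all $j>k$, and the ideal answer is $3/q$-optimal for $\tilde g_k$.

Moreover, $|\langle g_k-\tilde g_k,\sigma_j\rangle|\le1/q$ for all $j$, so this answer is $5/q$-optimal for $g_k$. By induction on $k$, the real run equals the ideal run. All returned policies are then among $\sigma_1,\dots,\sigma_q$. ∎

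## Appendix E: Proofs for Section 5

### E.1 Proof of Proposition 1

Let $g_t$ be the conditional expectation of $\hat g_t$ given the past. By Hoeffding's inequality and a union bound over the $2^b$ frames and $T$ rounds, $\|\hat g_t-g_t\|_\infty\le\zeta$ for all $t$, with probability at least $1-\delta$. On this event, $v_t=d^{\pi_t}-d^E$ satisfies $\langle g_t,v_t\rangle\le3\zeta$.

We can write $\mathrm{Adv}(\nu)=\int\bar\phi\,d\nu^{\otimes r}$, where $\bar\phi=\mathbb E[\phi\mid x_1,\dots,x_r]$ takes values in $[-1,1]$. Let $\psi(s)=\mathrm{Adv}(\nu_{t-1}+sv_t)$ for $s\in[0,1/T]$.

The argument of $\mathrm{Adv}$ is a probability measure, and $v_t$ has total mass zero and $\|v_t\|_1\le2$. The product rule gives

$$\psi'(0)=2r\langle g_t,v_t\rangle\le6r\zeta,\qquad|\psi''(s)|\le4r(r-1).$$

Hence $\mathrm{Adv}(\nu_t)-\mathrm{Adv}(\nu_{t-1})\le6r\zeta/T+2r^2/T^2$. Sum over $t$ and use $\mathrm{Adv}(d^E)=0$. ∎

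### E.2 Proof of Theorem 4

For distributions $\nu$ and $\mu$, the *balanced distribution* draws a fair label, and then a frame from $\nu$ if the label is 1 and from $\mu$ otherwise. A predictor that outputs 1 with probability $f(x)$ has error

$$\tfrac12-\tfrac12\langle f,\nu-\mu\rangle. \tag{6}$$

**A learner gives a reduction.** Take a polynomial-time agnostic learner whose expected excess error is at most $\epsilon/4$ with $m=\mathrm{poly}(b,1/\epsilon)$ examples. Let $\mathcal A$ run it on the balanced distribution of $\nu$ and $d^E$. By (6), for every $\nu$,

$$\max_{c\in\mathcal C}\langle c,\nu-d^E\rangle\le\mathrm{Adv}(\nu)+\epsilon/2 .$$

Run Algorithm 2 with $\zeta=\epsilon/(24r)$, $T=\lceil8r^2/\epsilon\rceil$ and $\delta=1/3$. Proposition 1 gives $\Delta(\bar\pi)\le\epsilon$ with probability at least $2/3$. Each $\hat g_t$ is a circuit of polynomial size, with its samples and coins hard-wired.

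**A reduction gives a learner.** We use the agnostic boosting theorem (Kalai, Mansour and Verbin, 2008; Feldman, 2010). Suppose that an algorithm runs in time $\mathrm{poly}(b,1/\alpha)$ and, on every distribution where some concept has error at most $1/2-\alpha$, returns with high probability a hypothesis with error at most $1/2-1/\mathrm{poly}(b,1/\alpha)$. Then the class is agnostically learnable in polynomial time.

Take such a distribution. Let $p$ be the probability of label 1, and let $\nu$ and $\mu$ be the laws of the frame given labels 1 and 0. Let $\zeta$ be the tolerance of the reduction at $\epsilon=\alpha$, and put $\gamma=\min\{\alpha,\zeta\}/4$. If $|p-1/2|\ge\gamma$, a constant hypothesis has error at most $1/2-\gamma$.

Otherwise, the distribution is within $\gamma$ of the balanced one in total variation, and $\nu$ and $\mu$ can be sampled by rejection. By (6), some $c\in\mathcal C$ has $\langle c,\nu-\mu\rangle\ge2(\alpha-\gamma)>\alpha$.

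Regard $\nu$ and $\mu$ as policies in a one-step MDP. Run the reduction with expert $\mu$, and answer every RL call with $\nu$. Compare this with the valid routine that answers $\nu$ when $\langle g,\nu-\mu\rangle\le\zeta$ and $\mu$ otherwise.

With the valid routine, the reduction succeeds with probability at least $2/3$, and it cannot succeed if all answers are $\nu$. The two runs coincide until the valid routine first answers $\mu$. So with probability at least $2/3$, our run submits a circuit $g$ with $\langle g,\nu-\mu\rangle>\zeta$.

By (6), the randomized predictor $g$ has error at most $1/2-\zeta/2+\gamma\le1/2-\gamma$ on the original distribution. Its error is the average error of the thresholds $\mathbf 1\{g>s\}$ over $s\in[0,1]$, so one of these thresholds is at least as good.

Repeat the run to amplify the success probability. Then use fresh examples to select among the two constants and the thresholds of all submitted circuits. This finds a hypothesis with error at most $1/2-\gamma/2$ in polynomial time, and boosting completes the proof. ∎
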